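\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{pc}{Planted clique conjecture}

\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\svt}{\mathrm{svt}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\PP}{\mathbb P}

\title{What a Vertex Metric Is Worth\\ in Graphon Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wei, Madrid-Padilla and Sharpnack estimate a graphon of bounded variation with the help of a vertex metric that tracks the latent positions up to an additive error $\Delta_n$.
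Their mean-square error bound is linear in $\Delta_n$, and for a metric learned from the network it is $n^{-1/2}$ up to logarithms.
We determine how far these bounds can be improved.
Their estimator can have error of order $\Delta_n$ however it is tuned.
A different polynomial-time estimator has error $O(\sqrt{\Delta_n/n})$ whenever $\Delta_n\ge n^{-1+\epsilon}$, and under the planted clique conjecture no polynomial-time estimator has error of smaller order.
For the learned metric the optimal polynomial-time rate is therefore $(\log n)^{1/4}n^{-3/4}$, while exhaustive search attains $(\log n)/n$.
The exponent $3/4$ is already forced by one explicit graphon, which may be known to the estimator.
\end{abstract}

\section{Introduction}

If the vertices of a network could be sorted by their latent positions, then estimating its edge probabilities would be an image denoising problem.
The positions are not observed, so many methods substitute a metric between vertices and smooth over vertices that the metric declares to be close.
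Wei, Madrid-Padilla and Sharpnack \cite{wms} measured the quality of such a metric by a single number, its additive error $\Delta_n$.
They identified this number as the obstacle to faster rates, and asked for better metrics.
This paper finds the best accuracy that a polynomial-time method can extract from a metric of a given quality.
The answer is the geometric mean of $\Delta_n$ and $1/n$.

\subsection{Methodological overview: estimation below the resolution of the metric}

{\bf The graphon model} is the directed one of \cite{wms}.
Let $V=\{1,\dots,n\}$, let $f:[0,1]^2\to[0,1]$ be measurable, and draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[0,1]$.
Given these, the entries $A_{i,j}$, $(i,j)\in V^2$, are independent Bernoulli variables with means $P_{0,i,j}=f(\xi_i,\xi_j)$.
We write $R=A-P_0$ and $\MSE(\hat P)=n^{-2}\|\hat P-P_0\|_F^2$.

{\bf The power graph fused lasso} (PGFL) of a matrix $Y$ over a graph $G=(V,E)$ is the minimizer of
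\begin{equation}
\label{eq:pgfl}
\|Y-P\|_F^2+\lambda\,\TV_G(P),\qquad
\TV_G(P):=\sum_{\{i,j\}\in E}\sum_{l\in V}\big(|P_{i,l}-P_{j,l}|+|P_{l,i}-P_{l,j}|\big).
\end{equation}
The KNN-PGFL of \cite{wms} takes $Y=A$ and $G=G_K$, the graph joining each vertex to its $K$ nearest neighbors in a metric $\hat d$.
With $A_i$ the $i$th row of $A$, the metric proposed there and its population version are
\begin{align*}
\hat d_1^2(i,j)&=\frac1{n(n-2)}\sum_{l\ne i,j}|(A_i-A_j)^\top A_l|,\\
d_1^2(i,j)&=\int_0^1\Big|\int_0^1\big(f(\xi_i,v)-f(\xi_j,v)\big)f(u,v)\,dv\Big|\,du .
\end{align*}

{\bf The resolution of the metric} is $m=n\Delta_n$ vertices: inside a group of this size it need not say anything.
Smoothing over such groups blurs about $m$ entries of a row at each jump of $f$, which costs $m/n=\Delta_n$ in MSE.
However, the metric also cuts $A$ into $m\times m$ blocks, and the noise in a block has operator norm of order $\sqrt m$.
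A spectral method run inside a block can therefore see features on about $\sqrt m$ vertices.
Smaller features are as hard to find as a planted clique in a graph on $m$ vertices.
Both observations point to the rate $\sqrt m/n=\sqrt{\Delta_n/n}$, and we will make both of them rigorous.

\subsection{Related Work and Contributions}

Neighborhood smoothing \cite{zlz} has MSE $\sqrt{(\log n)/n}$ for piecewise Lipschitz graphons.
For graphons of bounded variation, Corollary 1 of \cite{wms} bounds the MSE of KNN-PGFL by $(c_K^2+K^2+nK\Delta_n)(\log n)/n$, where $c_K$ is the number of components of $G_K$.
Their Corollary 2 deduces the rate $n^{-1/2}$, up to logarithms, for $\hat d_1$.
Madrid Padilla and Chen \cite{mc} obtain the same exponent by sorting degrees, following \cite{ca}.
We know of no better polynomial-time exponent under these assumptions.

Faster rates are known under shape constraints.
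Permuted matrices with monotone rows and columns can be estimated in polynomial time at rate $n^{-3/4}$ up to logarithms \cite{mpw}, and even at rate $n^{-5/6+o(1)}$ \cite{lm}.
For Robinson graphons with sharp boundaries the latent order itself can be found to a precision better than $n^{-1/2}$ \cite{jls}.
Singular value thresholding needs no ordering \cite{chatterjee}, and it has been applied block by block in imaging, where the blocks are given \cite{cst}.

{\bf Contribution 1.} We combine the PGFL with singular value thresholding on blocks built from the metric, and obtain MSE $O(\sqrt{\Delta_n/n}+(\log n)/n)$ under the assumptions of \cite{wms}.
The metric may depend on $A$ in any way.

The minimax estimators of \cite{glz} for block models and H\"older graphons search over all partitions of the vertices.
Luo and Gao \cite{lg} showed that low-degree polynomials cannot match them.
Their block model with $\sqrt n$ communities has bounded variation, so their result gives a low-degree barrier near $n^{-1/2}$ when there is no metric, which is our case $\Delta_n=1$.
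Kothari, Vempala, Wein and Xu \cite{kvwx} reduced planted clique to the exact recovery of many disjoint cliques by revealing all the cliques but one.
We use their idea, together with edge cloning and rejection sampling in the style of \cite{hwx,bbh}.
The new difficulty is that in our setting the edges of every vertex carry information about its position.

{\bf Contribution 2.} Under the planted clique conjecture, we prove that $\sqrt{\Delta_n/n}$ is the optimal order in polynomial time, with no logarithmic gap.
We also give one fixed graphon, with $d_1^2$ exactly bi-Lipschitz, on which the exponent $3/4$ cannot be improved.
So the step from $3/4$ to $5/6$ that was possible for monotone matrices has no analogue here.

One may still ask whether KNN-PGFL attains the faster rate and was only analyzed loosely.

{\bf Contribution 3.} With no complexity assumption, we construct a graphon on which KNN-PGFL has MSE at least $c\Delta_n$ for all $K$ and $\lambda$ simultaneously.

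\section{Method}

\subsection{Cells from a metric}

By a metric we mean any symmetric nonnegative function $\hat d$ on $V^2$; the triangle inequality is never used.
Join two distinct vertices when $\hat d^2(i,j)\le\rho$, and choose a maximal independent set of this graph, whose members we call centers.
Assign every other vertex to an adjacent center.
This partitions $V$ into \emph{cells}, one for each center.
Two cells are neighbors if some edge runs between them.
Number the cells $S_1,\dots,S_\nu$ in the order in which a depth-first search of this neighbor graph first visits them, finishing one component before starting the next.
Finally, list the vertices cell by cell, in any order within a cell, and let $\pi$ be the path through this list.

\subsection{Fusing between blocks and thresholding within blocks}

Let $\Pi$ be the orthogonal projection that replaces a matrix by its mean on each block $S_a\times S_b$.
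Let $\svt_\tau$ replace each singular value $\sigma$ of a matrix by $(\sigma-\tau)_+$.
Algorithm \ref{alg} estimates $\Pi P_0$ and $P_0-\Pi P_0$ separately.
It solves one convex quadratic program and computes $\nu^2$ singular value decompositions, so it runs in polynomial time.

\begin{algorithm}[ht]
\caption{Blockwise spectral PGFL}
\label{alg}
\hspace*{\algorithmicindent}\textbf{Input:} adjacency matrix $A$, metric $\hat d$, tuning parameters $\rho,\lambda,\tau$\\
\hspace*{\algorithmicindent}\textbf{Output:} estimated probabilities $\hat P$
\begin{algorithmic}[1]
\State Form the cells $S_1,\dots,S_\nu$, the path $\pi$ and the projection $\Pi$.
\State Let $\hat P^{(1)}$ be the PGFL of $\Pi A$ over $\pi$.
\State For all $a,b$, set $\hat P^{(2)}_{S_a,S_b}\gets\svt_\tau\big((A-\Pi A)_{S_a,S_b}\big)$.
\State Return $\hat P=\hat P^{(1)}+\hat P^{(2)}$.
\end{algorithmic}
\end{algorithm}

\section{Theory}

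We first give the guarantee for Algorithm \ref{alg}, and then the lower bounds.
All proofs are in the Appendix.

\subsection{Guarantees for a general metric}

The following are Assumptions 1--3 of \cite{wms}, with the last two merged.\footnote{The index range printed in their Assumption 3 leaves out the last interval of the partition. We read it as including that interval, as their proof does.}

\begin{assumption}
\label{as:bv}
For every $v\in[0,1]$, the functions $f(\cdot,v)$ and $f(v,\cdot)$ have total variation at most $B$.
\end{assumption}

\begin{assumption}
\label{as:metric}
There are constants $L_1,L_2>0$ and a partition of $[0,1]$ into $q$ intervals such that
\begin{align*}
\hat d^2(i,j)&\ge L_1|\xi_i-\xi_j|-\Delta_n&&\text{for all }i,j,\\
\hat d^2(i,j)&\le L_2|\xi_i-\xi_j|+\Delta_n&&\text{whenever $\xi_i,\xi_j$ lie in the same interval.}
\end{align*}
\end{assumption}

\begin{theorem}[Upper bound]
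\label{thm:upper}
Let $f$ satisfy Assumption \ref{as:bv} and let $\Delta_n\le1$.
There are tuning parameters, depending only on $n,\Delta_n,L_1,L_2$, and a constant $C=C(B,L_1,L_2,q)$ such that the following holds with probability $1-O(1/n)$.
For every metric satisfying Assumption \ref{as:metric}, the output of Algorithm \ref{alg} has
\[
\MSE(\hat P)\le C\left(\sqrt{\frac{\Delta_n}{n}}+\frac{\log n}{n}\right).
\]
\end{theorem}

\begin{corollary}
\label{cor:d1}
Let $f$ satisfy Assumption \ref{as:bv}, and let $d_1$ satisfy Assumption \ref{as:metric} with $\Delta_n=O(\sqrt{(\log n)/n})$.
Then Algorithm \ref{alg} with the metric $\hat d_1$, suitably tuned, has
\[
\MSE(\hat P)=O_\PP\big((\log n)^{1/4}\,n^{-3/4}\big).
\]
\end{corollary}

If running time is ignored then no metric is needed.
Thus the lower bounds in the next subsection cannot hold for all estimators.

\begin{proposition}
\label{prop:exh}
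Let $f$ satisfy Assumption \ref{as:bv}.
Minimize $\|A-P\|_F^2+\lambda\TV_\pi(P)$ over all matrices $P$ and all paths $\pi$ through $V$.
For a suitable $\lambda\asymp\log n$, the minimizer has MSE at most $C(B)(\log n)/n$ with probability $1-O(1/n)$.
\end{proposition}

\subsection{Lower bounds for polynomial-time estimators}

Let $\mathcal G(N,\frac12,k)$ be the law of an Erd\H os--R\'enyi graph $\mathcal G(N,\frac12)$ with a clique added on $k$ uniformly chosen vertices.
We use the following standard conjecture; see \cite{br,bbh}, and \cite{km} for its present status.

\begin{pc}
If $k=o(\sqrt N)$, then for every randomized polynomial-time test, the probabilities of accepting under $\mathcal G(N,\frac12,k)$ and under $\mathcal G(N,\frac12)$ differ by $o(1)$.
\end{pc}

Tests and estimators may be non-uniform, that is, they may receive polynomially many bits of advice depending on the input size.
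Our reduction uses advice only for its numerical parameters.

Given $\Delta_n\le1$, let $\delta$ be the power of two in $(\Delta_n/2,\Delta_n]$ and put $[x]_\delta=\delta\lfloor x/\delta\rfloor$.
The \emph{rounding metric} is $\hat d^2(i,j)=|[\xi_i]_\delta-[\xi_j]_\delta|$.
All our lower bounds use the constants
\begin{equation}
\label{eq:const}
B=2,\qquad L_1=1/64,\qquad L_2=1,\qquad q=1,
\end{equation}
with which the rounding metric satisfies Assumption \ref{as:metric}.
Call $f$ \emph{$\Delta_n$-admissible} if, with these constants, it satisfies Assumption \ref{as:bv} and its metric $d_1$ satisfies Assumption \ref{as:metric} for all values of the latent positions.

\begin{theorem}[Matching lower bound]
\label{thm:lower}
Assume the planted clique conjecture.
Fix $\epsilon>0$, let $n^{-1+\epsilon}\le\Delta_n\le1$, and let $e_n=o(\sqrt{\Delta_n/n})$.
There are symmetric $\Delta_n$-admissible graphons $f_n$ under which every polynomial-time estimator, given $A$ and the rounding metric, satisfies
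\[
\PP\{\MSE(\hat P)\le e_n\}\to0 .
\]
\end{theorem}

So the rate in Theorem \ref{thm:upper} is optimal.
Taking $\Delta_n=\sqrt{(\log n)/n}$ shows that Corollary \ref{cor:d1} is optimal as well, including its power of the logarithm.

The graphons in Theorem \ref{thm:lower} change with $n$, and they use the slack $\Delta_n$ to erase all evidence of position at small scales.
The next theorem removes both features at the price of logarithmic factors.

\begin{theorem}[One hard graphon]
\label{thm:fixed}
There is an explicit symmetric graphon $f_\star$, continuous except at the origin, that is $0$-admissible and whose degree function $x\mapsto\int f_\star(x,v)\,dv$ is increasing and bi-Lipschitz, with the following property.
Under the planted clique conjecture, every polynomial-time estimator based on $A$ satisfies
\[
\PP\big\{\MSE(\hat P)\le c\,n^{-3/4}(\log n)^{-3}\big\}\to0 ,
\]
where $c>0$ is an absolute constant.
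\end{theorem}

The estimator may be designed for $f_\star$; what it lacks is the latent positions.
Together, Theorems \ref{thm:upper} and \ref{thm:fixed} also limit the search for better metrics proposed in \cite{wms}.
Under the conjecture, no metric computed from $A$ in polynomial time can satisfy Assumption \ref{as:metric} for $f_\star$ with $\Delta_n=o(n^{-1/2}(\log n)^{-6})$ and non-vanishing probability.
Theorems \ref{thm:lower} and \ref{thm:fixed} hold for undirected networks too, because the upper triangle of $A$ is an undirected sample from the same symmetric graphon.

\subsection{A lower bound for KNN-PGFL}

\begin{theorem}
\label{thm:knn}
Let $\Delta_n\le1$ and $n\Delta_n/\log n\to\infty$.
There are $\Delta_n$-admissible graphons and an absolute constant $c>0$ with the following property.
Let $\hat d$ be any metric that is a function of $AA^\top$ and $([\xi_i]_\delta)_{i\in V}$, with ties broken by vertex index.
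Then, with probability tending to one, KNN-PGFL has MSE at least $c\Delta_n$ for all $1\le K<n$ and all $\lambda\ge0$.
\end{theorem}

This covers $\hat d_1$, the metric of \cite{zlz}, and the rounding metric.
It also covers any data-driven choice of $K$ and $\lambda$.
The example is asymmetric, so this theorem does use the directed model.

\section{Examples}

Three graphons give the lower bounds, which Table \ref{tab} collects with the upper bounds.
For an interval $I$ with midpoint $x_I$, let $\phi_I(x)=(1-2|x-x_I|/|I|)_+$.
For a family $\mathcal I$ of disjoint subintervals of $[0,1]$ and a nondecreasing $g:[0,1]\to[0,1]$, put
\begin{equation}
\label{eq:tents}
f(x,y)=\frac{1+g(x)+g(y)}4+\frac1{32}\sum_{I\in\mathcal I}\phi_I(x)\phi_I(y).
\end{equation}
The first term makes the metric informative, and the second places small communities along the diagonal.
For a power of two $h\le1/2$, let $\mathcal I_h$ consist of the intervals $[2jh,(2j+1)h)$ in $[0,1)$, with $j$ an integer.

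{\bf Graphon A}, for Theorem \ref{thm:lower}, is \eqref{eq:tents} with $g(x)=[x]_\delta$ and $\mathcal I=\mathcal I_h$.
We will take $h$ of smaller order than $\sqrt{\delta/n}$.

{\bf Graphon B}, the graphon $f_\star$ of Theorem \ref{thm:fixed}, is \eqref{eq:tents} with $g(x)=x$ and
\[
\mathcal I=\bigcup_{t\ge1}\Big\{I\in\mathcal I_{2^{-t}}:\ I\subset\big[\tfrac1{t+1},\tfrac1t\big)\Big\}.
\]
It has communities at every small dyadic scale.
At sample size $n$, the ones responsible for the lower bound have slightly fewer than $n^{1/4}$ vertices.

{\bf Graphon C}, for Theorem \ref{thm:knn}, is
\[
f(x,y)=\frac{1+[x]_\delta}8+\frac12\,\mathbf 1\big\{[x]_\delta\le y<[x]_\delta+\delta/2\big\}.
\]
Its fine structure lies in the columns, and inner products between rows do not change when columns are permuted.

\begin{table}[ht]
\caption{Worst-case MSE for $n^{-1+\epsilon}\le\Delta_n\le1$. Only the lower bounds in the middle row are conditional.}
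\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Method & Metric with error $\Delta_n$ & Setting of Corollary \ref{cor:d1}\\
\midrule
KNN-PGFL, best tuning & $\gtrsim\Delta_n$ & $\gtrsim(\log n)^{1/2}n^{-1/2}$\\
Best in polynomial time & $\asymp\sqrt{\Delta_n/n}$ & $\asymp(\log n)^{1/4}n^{-3/4}$\\
Exhaustive search & $\lesssim(\log n)/n$ & $\lesssim(\log n)/n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The dependence on $\Delta_n$ found in \cite{wms} is correct for KNN-PGFL.
With the same metric and the same assumptions, it can be improved in polynomial time to $\sqrt{\Delta_n/n}$, and under the planted clique conjecture no further.
For the learned metric this moves the exponent from $1/2$ to $3/4$.
We have not closed the logarithmic gap for a fixed graphon, and our tuning uses $\Delta_n$, $L_1$ and $L_2$.
Adapting to these quantities, and treating sparse networks, are natural next steps.

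\begin{thebibliography}{99}
\small
\bibitem{br} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem{bbh} M.~Brennan, G.~Bresler and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem{cst} E.~Cand\`es, C.~Sing-Long and J.~Trzasko. Unbiased risk estimates for singular value thresholding and spectral estimators. \emph{IEEE Trans. Signal Process.}, 61, 2013.
\bibitem{ca} S.~Chan and E.~Airoldi. A consistent histogram estimator for exchangeable graph models. \emph{ICML}, 2014.
\bibitem{chatterjee} S.~Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.}, 43, 2015.
\bibitem{cdpx} A.~Cohen, R.~DeVore, P.~Petrushev and H.~Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. \emph{Amer. J. Math.}, 121, 1999.
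\bibitem{df} P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.}, 8, 1980.
\bibitem{glz} C.~Gao, Y.~Lu and H.~Zhou. Rate-optimal graphon estimation. \emph{Ann. Statist.}, 43, 2015.
\bibitem{hwx} B.~Hajek, Y.~Wu and J.~Xu. Computational lower bounds for community detection on random graphs. \emph{COLT}, 2015.
\bibitem{hr} J.-C.~H\"utter and P.~Rigollet. Optimal rates for total variation denoising. \emph{COLT}, 2016.
\bibitem{jls} J.~Janssen, N.~Lin and A.~Smith. Convergence rates of ordering, testing and estimation procedures for graphons with fast boundary decay rates. arXiv:2605.27172, 2026.
\bibitem{kvwx} P.~Kothari, S.~Vempala, A.~Wein and J.~Xu. Is planted coloring easier than planted clique? \emph{COLT}, 2023.
\bibitem{km} D.~Kunisky and S.~Mao. Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques. arXiv:2609.24780, 2026.
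\bibitem{lm} A.~Liu and A.~Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. \emph{COLT}, 2020.
\bibitem{lg} Y.~Luo and C.~Gao. Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728, 2023.
\bibitem{mc} O.~H.~Madrid Padilla and Y.~Chen. Graphon estimation via nearest neighbor algorithm and 2D fused lasso denoising. arXiv:1805.07042, 2018.
\bibitem{dfs} O.~H.~Madrid Padilla, J.~Scott, J.~Sharpnack and R.~Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. arXiv:1608.03384, 2016.
\bibitem{mpw} C.~Mao, A.~Pananjady and M.~Wainwright. Breaking the $1/\sqrt n$ barrier: faster rates for permutation-based models in polynomial time. \emph{COLT}, 2018.
\bibitem{talagrand} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.
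\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wms} S.~Wei, O.~H.~Madrid-Padilla and J.~Sharpnack. Distributed Cartesian power graph segmentation for graphon estimation. arXiv:1805.09978, 2018.
\bibitem{zlz} Y.~Zhang, E.~Levina and J.~Zhu. Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika}, 104, 2017.
\end{thebibliography}

\newpage
\section{Appendix for ``What a Vertex Metric Is Worth in Graphon Estimation''}

Throughout, $n$ is sufficiently large.
The variation of a vector is the sum of the absolute differences of consecutive entries.
We write $\var(\psi;J)$ for the variation of a function $\psi$ on $J\cap[0,1]$.

\subsection{Upper bounds}

The first lemma handles a single block.
Its key step is a discrete form of Gagliardo's proof of the planar Sobolev inequality, and the resulting approximation rate is the one known for Haar expansions of functions of bounded variation \cite{cdpx}.

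\begin{lemma}
\label{lem:block}
Let $M$ be an $s\times t$ matrix whose entries sum to zero, with $s,t\le m$.
Let $\alpha$ be the average variation of its columns, let $\beta$ be the average variation of its rows, and put $v=m(\alpha+\beta)$.
If $\tau>0$ and $\|Z\|_\op\le\tau$, then
\[
\|\svt_\tau(M+Z)-M\|_F^2\le64\,\tau v .
\]
\end{lemma}

\begin{proof}
Let $M'$ have rank at most $r$.
By Weyl's inequality $\svt_\tau(M'+Z)$ has rank at most $r$.
It is within $2\tau$ of $M'$ in operator norm, hence within $2\tau\sqrt{2r}$ in Frobenius norm.
The map $\svt_\tau$ is the proximal map of $\tau$ times the nuclear norm, so it is nonexpansive in Frobenius norm.
Therefore
\begin{equation}
\label{eq:oracle}
\|\svt_\tau(M+Z)-M\|_F\le2\|M-M'\|_F+2\tau\sqrt{2r}.
\end{equation}

For any matrix $X$, let $\Lambda X$ and $X\Lambda'$ be $X$ with its columns and its rows centered, respectively.
Here $\Lambda,\Lambda'$ are orthogonal projections, and $X-\Lambda X\Lambda'$ has rank at most two.
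The entry $|(\Lambda X)_{i,j}|$ is at most the variation of column $j$, and $|(X\Lambda')_{i,j}|$ is at most the variation of row $i$.
Writing $\mathrm{col}(X)$ and $\mathrm{row}(X)$ for the sums of the column and row variations, we get
\begin{equation}
\label{eq:gag}
\|\Lambda X\Lambda'\|_F^2=\langle\Lambda X,X\Lambda'\rangle\le\mathrm{col}(X)\,\mathrm{row}(X).
\end{equation}

Suppose that $v\le\tau$.
The row means of $M$ sum to zero and form a vector of variation at most $\alpha$, so each is at most $\alpha$ in absolute value.
Likewise the column means are at most $\beta$ in absolute value.
Decomposing $M$ orthogonally into row means, column means and $\Lambda M\Lambda'$ gives
$\|M\|_F^2\le st(\alpha^2+\beta^2+\alpha\beta)\le v^2$.
Now \eqref{eq:oracle} with $M'=0$ bounds the squared error by $4v^2\le4\tau v$.

Suppose that $v>\tau$, and let $\ell=\lceil v/\tau\rceil\le2v/\tau$.
The numbers $u_i=\sum_{i'<i}\sum_j|M_{i'+1,j}-M_{i',j}|$ are nondecreasing and lie in $[0,t\alpha]$.
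Cut this range into $\ell$ equal intervals, and group the rows according to the interval containing $u_i$.
This gives at most $\ell$ strips $X$ of consecutive rows, each with $\mathrm{col}(X)\le t\alpha/\ell$.
Let $M'$ equal $X-\Lambda X\Lambda'$ on each strip.
Its rank is at most $2\ell\le4v/\tau$, and summing \eqref{eq:gag} over the strips gives
$\|M-M'\|_F^2\le st\alpha\beta/\ell\le\tau v$.
By \eqref{eq:oracle} the error is at most $(2+4\sqrt2)\sqrt{\tau v}\le8\sqrt{\tau v}$.
\end{proof}

The second lemma allows the path and the cells to depend on the noise.
Call $(\pi,\Pi)$ a \emph{layout} if $\pi$ is a path through $V$ and $\Pi$ is block averaging for a partition of $\pi$ into consecutive runs.
The identity $\mathrm{Id}$ is allowed as $\Pi$.
Define the closed, convex, symmetric set
\[
\mathcal K(\pi,\Pi)=\Big\{X:\ \langle\Pi X,M\rangle\le2\|M\|_F+\tfrac\lambda2\TV_\pi(M)\ \text{ for all }M\in\mathbb R^{n\times n}\Big\}.
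\]
Let $\pi_0$ be the path that lists the vertices in increasing order of $\xi_i$.

\begin{lemma}
\label{lem:noise}
Let $\lambda=C_0\log n$ with $C_0$ a large absolute constant, and let $t_n=\sqrt{12n\log n}$.
With probability at least $1-1/n$, for every layout, $R$ is within Frobenius distance $t_n$ of $\mathcal K(\pi,\Pi)\cap\mathcal K(\pi_0,\mathrm{Id})$.
\end{lemma}

\begin{proof}
Condition on $\xi$ and fix a layout.
Regarding matrices as vectors, $\TV_\pi(M)=\|DM\|_1$, where $D$ is the incidence matrix of an $n\times n$ grid.
H\"utter and Rigollet \cite{hr} proved that every column $D^+_e$ of its pseudoinverse has Euclidean norm at most $C\sqrt{\log n}$.
Let $u$ be the constant vector of norm one.
Since $M=\langle u,M\rangle u+D^+DM$,
\[
\langle\Pi R,M\rangle\le|\langle R,\Pi u\rangle|\,\|M\|_F+\max_e|\langle R,\Pi D^+_e\rangle|\;\TV_\pi(M).
\]
Hoeffding's inequality gives $\PP\{|\langle R,Y\rangle|>t\|Y\|_F\}\le2e^{-2t^2}$ for fixed $Y$.
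Use $t=2$ for the first term and $t=\sqrt{2\log n}$ for each of the fewer than $2n^2$ columns.
This shows that $R\in\mathcal K(\pi,\Pi)$ with probability at least $3/4$.
The intersection in the statement therefore has probability at least $1/2$.

The entries of $R$ are independent, and each ranges over an interval of length one.
For such a vector and a closed convex set $\mathcal K$, Talagrand's inequality \cite{talagrand} states that
$\PP\{R\in\mathcal K\}\,\PP\{\mathrm{dist}(R,\mathcal K)\ge t\}\le e^{-t^2/4}$.
There are at most $n!\,2^n$ layouts, so the failure probability is at most $2\,n!\,2^nn^{-3n}\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In this proof $C$ depends only on $B,L_1,L_2,q$.
Put
\[
\bar\Delta=\max\Big\{\Delta_n,\frac{3\log n}n\Big\},\quad
\kappa=\max\Big\{1,\frac{L_2+2}{L_1}\Big\},\quad m=18\kappa n\bar\Delta .
\]
Take $\rho=(L_2+1)\bar\Delta$, $\lambda=C_0\log n$ and $\tau=C_1\sqrt m$, with $C_1$ a large absolute constant.
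With probability $1-O(1/n)$, the conclusion of Lemma \ref{lem:noise} holds together with the following.
\begin{enumerate}
\item[(i)] Consecutive latent positions differ by at most $\bar\Delta$.
\item[(ii)] Every interval of length $2\kappa\bar\Delta$ contains at most $m$ latent positions.
\item[(iii)] $\|R_{S,T}\|_\op\le\tau/2$ whenever each of $S$ and $T$ is contained in a run of at most $m$ consecutive vertices of $\pi_0$.
\end{enumerate}
Indeed, (i) fails with probability at most $n(1-\bar\Delta)^n\le n^{-2}$.
For (ii), Chernoff's bound shows that each interval of a grid of mesh $\bar\Delta$ holds at most $3n\bar\Delta$ positions, except with probability $e^{-n\bar\Delta}\le n^{-3}$.
An interval of length $2\kappa\bar\Delta$ meets at most $6\kappa$ of these.
For (iii), it suffices to consider the at most $n^2$ pairs of runs of maximal length, since passing to a submatrix cannot increase the operator norm.
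For each pair the norm is at most an absolute constant times $\sqrt m+t$, except with probability $2e^{-t^2}$ \cite[Theorem 4.4.5]{vershynin}, and we take $t=\sqrt m$.

None of these events involves the metric.
Assume that they hold, and fix any metric satisfying Assumption \ref{as:metric}.

\emph{Geometry of the cells.}
Two vertices in the same interval of the partition are adjacent if their positions differ by at most $\bar\Delta$.
Conversely, the positions of adjacent vertices differ by at most $\kappa\bar\Delta$.
By (i), the neighbor graph of the cells has at most $q$ components.
By (ii), each cell is contained in a run of at most $m$ consecutive vertices of $\pi_0$.
Centers are pairwise non-adjacent, so an interval of length $x$ contains the positions of at most $x/\bar\Delta+q$ centers.
In particular $\nu\le(1+q)/\bar\Delta$, and so $m\nu\le Cn$.

The centers of neighboring cells are within $3\kappa\bar\Delta$ of each other, so a cell has at most $6\kappa+q$ neighbors.
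Let $J_a$ be the closed interval of radius $4\kappa\bar\Delta$ about the position of the center of $S_a$.
It contains the positions of $S_a$ and of all neighboring cells.
No point lies in more than $8\kappa+q$ of the intervals $J_a$, so they can be split into at most that many families of disjoint intervals.
Consequently
\begin{equation}
\label{eq:overlap}
\sum_a\var(\psi;J_a)\le(8\kappa+q)B\qquad\text{for }\psi=f(\cdot,v)\text{ and for }\psi=f(v,\cdot).
\end{equation}

\emph{Between blocks.}
Fix $j$, and let $\mu_a$ be the mean of $f(\xi_i,\xi_j)$ over $i\in S_a$.
For neighboring cells, $|\mu_a-\mu_b|\le\var(f(\cdot,\xi_j);J_a)$.
As in \cite{dfs}, a depth-first search crosses each edge of its tree at most twice, and each move to a new component costs at most one.
By the triangle inequality and \eqref{eq:overlap},
\[
\sum_{a<\nu}|\mu_a-\mu_{a+1}|\le2(6\kappa+q)(8\kappa+q)B+q\le C.
\]
Each column of $\Pi P_0$, read along $\pi$, is an average over $j$ of such sequences with entries repeated.
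The same holds for rows, so $\TV_\pi(\Pi P_0)\le Cn$.

Let $W=\hat P^{(1)}-\Pi P_0$.
Comparing the objective \eqref{eq:pgfl} at $\hat P^{(1)}$ and at $\Pi P_0$, and then using Lemma \ref{lem:noise},
\begin{align*}
\|W\|_F^2&\le2\langle\Pi R,W\rangle+\lambda\TV_\pi(\Pi P_0)-\lambda\TV_\pi(\hat P^{(1)})\\
&\le2(t_n+2)\|W\|_F+2\lambda\TV_\pi(\Pi P_0).
\end{align*}
Hence $\|W\|_F^2\le Cn\log n$.

\emph{Within blocks.}
Apply Lemma \ref{lem:block} with $M=(P_0-\Pi P_0)_{S_a,S_b}$ and $Z=(R-\Pi R)_{S_a,S_b}$.
By (iii), $\|Z\|_\op\le2\|R_{S_a,S_b}\|_\op\le\tau$.
Thresholding commutes with permutations of rows and of columns, so we may compute variations in the latent order.
The average column variation $\alpha_{a,b}$ is then at most the mean of $\var(f(\cdot,\xi_j);J_a)$ over $j\in S_b$.
By \eqref{eq:overlap}, $\sum_a\alpha_{a,b}\le C$ for each $b$, and in the same way $\sum_b\beta_{a,b}\le C$ for each $a$.
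Therefore
\[
\|\hat P^{(2)}-(P_0-\Pi P_0)\|_F^2\le64\tau m\sum_{a,b}(\alpha_{a,b}+\beta_{a,b})\le C\tau m\nu\le Cn\sqrt{n\bar\Delta}.
\]
Combining the two errors gives $\MSE(\hat P)\le C(\sqrt{\bar\Delta/n}+(\log n)/n)$, which implies the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:d1}]
We recall the concentration of $\hat d_1$ from \cite{wms}.
Let $F(x,y)=\int f(x,v)f(y,v)\,dv$.
For $i\ne l$, condition on $\xi_i,\xi_l$.
The products $A_{i,j}A_{l,j}$ with $j\ne i,l$ are independent, lie in $[0,1]$, and have mean $F(\xi_i,\xi_l)$.
By Hoeffding's inequality, with probability $1-O(1/n)$, all the differences $A_i^\top A_l/n-F(\xi_i,\xi_l)$ are $O(\sqrt{(\log n)/n})$.
Next, given $\xi_i,\xi_j$, the variables $|F(\xi_i,\xi_l)-F(\xi_j,\xi_l)|$ with $l\ne i,j$ are independent, lie in $[0,1]$, and have mean $d_1^2(i,j)$.
A second application gives $\max_{i,j}|\hat d_1^2(i,j)-d_1^2(i,j)|=O(\sqrt{(\log n)/n})$ with probability $1-O(1/n)$.
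So $\hat d_1$ satisfies Assumption \ref{as:metric} with an additive error of this order, and Theorem \ref{thm:upper} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exh}]
Let $(\tilde P,\tilde\pi)$ be a minimizer and $W=\tilde P-P_0$.
By Lemma \ref{lem:noise}, $R$ is within $t_n$ of some $X\in\mathcal K(\tilde\pi,\mathrm{Id})\cap\mathcal K(\pi_0,\mathrm{Id})$.
Bound $\langle X,\tilde P\rangle$ and $\langle X,-P_0\rangle$ separately, using $\|P_0\|_F\le n$ and $\|\tilde P\|_F\le\|W\|_F+n$.
This gives
\[
\|W\|_F^2\le2\langle R,W\rangle+\lambda\TV_{\pi_0}(P_0)-\lambda\TV_{\tilde\pi}(\tilde P)
\le2(t_n+2)\|W\|_F+8n+2\lambda\TV_{\pi_0}(P_0).
\]
Since $\TV_{\pi_0}(P_0)\le2Bn$, we obtain $\|W\|_F^2\le C(B)\,n\log n$.
\end{proof}

\subsection{The reduction from planted clique}

\begin{lemma}
\label{lem:adm}
Graphons A and C are $\delta$-admissible.
Graphon B is $0$-admissible and continuous except at the origin, and the difference quotients of its degree function lie in $[7/32,9/32]$.
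\end{lemma}

\begin{proof}
The function \eqref{eq:tents} takes values in $[1/4,25/32]$.
Each section contains at most one tent, so it has variation at most $1/4+2/32$.
The function $\phi_I$ has integral $|I|/2$ and slope $\pm2/|I|$ on $I$.
Hence, for $x<x'$,
\begin{equation}
\label{eq:tentlip}
\int_0^1\Big|\sum_I\big(\phi_I(x)-\phi_I(x')\big)\phi_I(v)\Big|\,dv\le\sum_I|I\cap[x,x']|\le x'-x .
\end{equation}
Since $1/4\le f\le1$, two vertices at $x$ and $x'$ satisfy
\[
\frac{|g(x)-g(x')|}{16}-\frac{|x-x'|}{32}\le d_1^2\le\frac{|g(x)-g(x')|}4+\frac{|x-x'|}{32}.
\]
This proves admissibility for Graphon B.
It does so for Graphon A too, because $|[x]_\delta-[x']_\delta|$ is within $\delta$ of $|x-x'|$.
The claim about degrees also follows from \eqref{eq:tentlip}.
Near any point other than the origin, only finitely many terms of the sum defining Graphon B are nonzero, which gives continuity.

Graphon C takes values in $[1/8,3/4]$, and its sections have variation at most $1/8+1$.
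Its second term has integral at most $\delta/4$ in $y$.
So $d_1^2$ lies between $|[x]_\delta-[x']_\delta|/64-\delta/2$ and $|[x]_\delta-[x']_\delta|/8+\delta/2$, which suffices.
\end{proof}

Let $h<\delta\le1$ be powers of two.
A \emph{window} is an interval $[j\delta,(j+1)\delta)$ in $[0,1)$, with $j$ an integer.
It is \emph{regular} if the members of $\mathcal I$ that meet it are exactly the members of $\mathcal I_h$ that it contains.
Let $\theta$ be the total length of the regular windows.

\begin{lemma}
\label{lem:red}
Assume the planted clique conjecture.
Let $h,\delta$ depend on $n$, with $\theta>0$, $nh\ge n^{\epsilon'}$ for a fixed $\epsilon'>0$, and $nh^2/\delta\to0$.
Suppose that $f$ is Graphon A, or that $f$ is Graphon B and $n\delta^2\log n\to0$.
Then every polynomial-time estimator based on $A$ and $([\xi_i]_\delta)_{i\in V}$ satisfies
\[
\PP\{\MSE(\hat P)\le2^{-25}\theta h\}\to0 .
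\]
\end{lemma}

\begin{proof}
Suppose that this probability is at least $p_*>0$ along a subsequence, to which we restrict attention.
Put
\[
s=nh,\qquad\omega=\sqrt{\delta/(nh^2)},\qquad k=\lceil s\omega\rceil=\lceil\sqrt{n\delta}\rceil,\qquad N=k\Big(1+\frac{\delta}{4h}\Big).
\]
We have $\omega\to\infty$ and $\delta/h=s\omega^2\to\infty$, so $N$ is an integer.
Also $n^{\epsilon'}\le N\le n^2$, and $k^2/N\le4kh/\delta\le8/\omega\to0$.
Passing to a further subsequence, we may assume that $N$ is strictly increasing.
We will construct a polynomial-time test for a $k$-clique in an $N$-vertex graph $\Gamma$.

There are $\theta/(2h)$ members of $\mathcal I$ in regular windows.
Choose one of them, $I$, uniformly at random.
Let $I_0$ be the part of its window that lies in no member of $\mathcal I$, so that $|I_0|=\delta/2$.
Put $p=(1+2g(x_I))/4\in[1/4,3/4]$.
The estimates in Steps 1 and 2 are uniform in $I$.

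\emph{Step 1: a modified model.}
Call a vertex \emph{inner} if its position is in $I\cup I_0$, and \emph{outer} otherwise.
For an inner vertex $i$, let $Y_i$ consist of $A_{i,i}$ and all $A_{i,j},A_{j,i}$ with $j$ outer.
Given the outer vertices and their positions, let $Q_x$ be the law of $Y_i$ when $\xi_i=x$.
For $x\in I_0$ and $z\in I$, let $Q'_{x,z}$ be the probability law proportional to $(2Q_x-Q_z)_+$.
We make two changes to the conditional law of $A$ given $\xi$.
\begin{enumerate}
\item[(a)] For distinct inner vertices $i,j$, the mean of $A_{i,j}$ becomes $p+\phi_I(\xi_i)\phi_I(\xi_j)/32$.
\item[(b)] Each vertex with $\xi_i\in I_0$ independently draws $z_i$ uniformly from $I$ and tosses a fair coin.
On heads it is called a \emph{decoy}, and $Y_i\sim Q_{z_i}$.
On tails, $Y_i\sim Q'_{\xi_i,z_i}$.
\end{enumerate}
We claim that the law of $(\xi,A)$ changes by $o(1)$ in total variation.

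For Graphon A, change (a) does nothing, since $g$ is constant on the window.
For Graphon B it moves each affected mean by at most $\delta/2$.
The Kullback--Leibler divergence between Bernoulli laws with means in $[1/4,25/32]$ is at most six times the squared difference of the means.
The expected number of inner pairs is at most $(n\delta)^2$.
So the total divergence is $O(n^2\delta^4)=o(1)$, and Pinsker's inequality applies.

For (b), let $L=dQ_z/dQ_x$, and let $\eta$ be the mass of the negative part of $2Q_x-Q_z$.
Then $\eta\le Q_z\{L>2\}$.
The positive part has mass $1+\eta$, so
\[
\big\|\tfrac12(Q_z+Q'_{x,z})-Q_x\big\|_1=\tfrac12\big\|Q'_{x,z}-(2Q_x-Q_z)\big\|_1=\eta .
\]
The loop $A_{i,i}$ contributes a factor of at most $5/4$ to $L$.
The means of the other coordinates of $Y_i$ contain no tent term.
For Graphon A they are the same under $Q_x$ and $Q_z$, and so $\eta=0$.
For Graphon B they contribute to $\log L$ at most $2n$ independent terms, each of size $O(\delta)$ and with $Q_z$-mean $O(\delta^2)$.
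For $L$ to exceed $2$, their sum must exceed $\log(8/5)$.
Hoeffding's inequality gives $\eta\le\exp(-c/(n\delta^2))=o(1/n)$, uniformly in $x,z$ and the outer positions.
Summing over at most $n$ vertices proves the claim.

\emph{Step 2: simulation from $\Gamma$.}
In the modified model, call a vertex \emph{hidden} if it lies in $I$ or is a decoy, and put $z_i=\xi_i$ when $\xi_i\in I$.
Vertices are hidden independently with probability $h+\delta/4$.
Given the hidden set $\mathcal H$, its members lie in $I$ independently with probability $h/(h+\delta/4)=k/N$.
Their variables $z_i$ are uniform on $I$, independently of one another and of these memberships.

The test draws $\mathcal H$ and the variables $z_i$ for $i\in\mathcal H$.
It draws the positions and auxiliary variables of the other vertices from their law conditional on not being hidden.
It can then draw every loop, and every entry with an endpoint outside $\mathcal H$, without knowing which hidden vertices lie in $I$.
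Indeed, a hidden vertex has $Y_i\sim Q_{z_i}$ in either case, and its entries with non-hidden inner vertices have mean $p$.
All hidden vertices lie in one window, so the rounded positions are known as well.

It remains to fill in the entries between distinct hidden vertices.
The test rejects if $|\mathcal H|>N$.
Otherwise it identifies $\mathcal H$ with vertices of $\Gamma$ by a uniformly random injection.
For a pair $\{i,j\}\subset\mathcal H$, let
\[
\mu_0=\mathrm{Bernoulli}(p)^{\otimes2},\qquad
\mu_1=\mathrm{Bernoulli}\big(p+\phi_I(z_i)\phi_I(z_j)/32\big)^{\otimes2}.
\]
Since $\mu_1\le(9/8)^2\mu_0\le2\mu_0$, the measure $2\mu_0-\mu_1$ is a probability law.
Independently for each pair, draw $(A_{i,j},A_{j,i})$ from $\mu_1$ if $\{i,j\}$ is an edge of $\Gamma$, and from $2\mu_0-\mu_1$ if it is not.

Suppose that $\Gamma\sim\mathcal G(N,\frac12,k)$.
For the analysis only, give a hidden vertex the position $z_i$ if it is in the planted clique, and an independent uniform position in $I_0$ otherwise.
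Given the memberships and the $z_i$, the pairs are independent.
A pair inside the clique has law $\mu_1$, and any other pair has law $\frac12\mu_1+\frac12(2\mu_0-\mu_1)=\mu_0$, as (a) requires.
The only discrepancy from the modified model is that memberships are sampled without replacement.
For an urn of $N$ balls of two colors, $j$ draws with and without replacement are within $4j/N$ in total variation \cite[Theorem 4]{df}.
Moreover $\mathbb E|\mathcal H|/N=s/k\le1/\omega$, which also bounds the probability that $|\mathcal H|>N$.
With Step 1, this shows that the simulated triple $(I,\xi,A)$ is within $o(1)$ in total variation of a true sample $(\xi,A)$ together with an independent uniform $I$.

The simulation takes polynomial time.
To sample $Q'_{x,z}$, draw from $Q_x$ and accept with probability $(1-L/2)_+$.
Each trial succeeds with probability at least $1/2$, so stopping after $n$ trials costs $o(1)$ overall.
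Keeping $n^3$ bits of each real number also costs $o(1)$.
For Graphon B, this is because all positions exceed $n^{-2}$ with probability at least $1-1/n$, and on that range $f$ has Lipschitz constant $O(2^{n^2})$.

\emph{Step 3: finding a clique.}
The test runs the estimator and forms, for each $i\in\mathcal H$, the set
\[
F_i=\{j\in\mathcal H:\ \hat P_{i,j}>p+2^{-8}\}.
\]
Let $\ell=\lceil3\log_2N\rceil$.
From each $F_i$ with at least $\ell$ elements it draws $N^6$ independent uniform $\ell$-subsets, and it accepts if one of them is a clique of $\Gamma$.
Under $\mathcal G(N,\frac12)$ it accepts with probability at most $N^\ell2^{-\ell(\ell-1)/2}\to0$.

In a true sample with $\MSE(\hat P)\le2^{-25}\theta h$, the squared error in the rows with $\xi_i\in I$, averaged over the choices of $I$, is at most $2^{-24}s^2$.
It is then at most $2^{-23}s^2$ for at least half of the choices.
Also, the size of $T=\{i:\phi_I(\xi_i)\ge1/2\}$ is binomial with mean $s/2$, so $|T|\ge s/3$ with probability tending to one.
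By Step 2, under $\mathcal G(N,\frac12,k)$ both bounds hold with probability at least $p_*/2-o(1)$.
On this event some row $i\in T$ has squared error at most $3\cdot2^{-23}s$.

In this row, $P_{0,i,j}\ge p+2^{-7}-o(1)$ for $j\in T$, and $P_{0,i,j}\le p+o(1)$ for decoys $j$.
So each member of $T\setminus F_i$, and each decoy in $F_i$, contributes at least $2^{-18}$ to the squared error.
There are at most $3s/32<s/6$ such vertices.
Hence $F_i$ contains at least $s/6$ vertices of the planted clique and at most $s/6$ others.
As $\ell=o(s)$, a uniform $\ell$-subset of $F_i$ lies in the clique with probability at least $3^{-\ell}\ge N^{-5}$.
The test therefore accepts with probability at least $p_*/2-o(1)$.
Its running time is polynomial in $n\le N^{1/\epsilon'}$, and this contradicts the conjecture.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $h$ be the smallest power of two that is at least $\max\{2^{25}e_n,\,n^{-1+\epsilon/4}\}$.
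Both terms are $o(\sqrt{\delta/n})$, so $nh^2/\delta\to0$.
Let $f_n$ be Graphon A, which is $\Delta_n$-admissible by Lemma \ref{lem:adm}.
Every window is regular, so $\theta=1$.
The rounding metric is a function of the rounded positions, and Lemma \ref{lem:red} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $f_\star$ be Graphon B; Lemma \ref{lem:adm} gives its stated properties.
Let $h=2^{-t}$ and $\delta$ be the smallest powers of two that are at least $n^{-3/4}/\log n$ and $n^{-1/2}/\log n$, respectively.
Then $nh^2/\delta$ and $n\delta^2\log n$ are both $O(1/\log n)$, and $nh\ge n^{1/5}$.
Every window contained in $[\frac1{t+1},\frac1t)$ is regular, so
\[
\theta\ge\frac1{t(t+1)}-2\delta\ge\frac{c}{(\log n)^2}.
\]
Thus $\theta h\ge cn^{-3/4}(\log n)^{-3}$, and Lemma \ref{lem:red} applies.
\end{proof}

\subsection{The lower bound for KNN-PGFL}

\begin{proof}[Proof of Theorem \ref{thm:knn}]
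Take Graphon C, which is $\Delta_n$-admissible by Lemma \ref{lem:adm}, and put $m=n\delta$.
Let $V_a$ be the set of vertices in the $a$th window, and let $T_a\subset V_a$ be those in its left half.
By Chernoff's bound, with probability tending to one,
\[
m/2\le|V_a|\le2m\quad\text{and}\quad1/3\le|T_a|/|V_a|\le2/3\qquad\text{for all }a.
\]
Assume this.
The set $U_0=\bigcup_aV_a\times T_a$ has at most $2nm$ elements.
The matrix $P_0$ is at least $5/8$ on $U_0$ and at most $1/4$ elsewhere.

\emph{Step 1: every set near $T_a$ has a large boundary.}
Let $\mathrm{cut}_K(F)$ be the number of edges of $G_K$ with exactly one endpoint in $F$.
We claim that, with probability tending to one,
\begin{equation}
\label{eq:cut}
\mathrm{cut}_K(F)\ge\frac K2\Big(\frac m{24}-2|F\triangle T_a|\Big)\qquad\text{for all $K$, all $a$ and all $F\subset V$.}
\end{equation}
The graphon depends on its first argument only through $[x]_\delta$.
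So, given the rounded positions, the pairs consisting of the $j$th column of $A$ and the indicator that $j$ lies in a left half are independent over $j$.
They are identically distributed within each window.
Permuting columns leaves $AA^\top$ unchanged.
Hence, given the rounded positions, $AA^\top$ and the sizes $|T_a|$, each $T_a$ is a uniformly random subset of $V_a$ of its size.
We condition on these quantities, which determine all the graphs $G_K$.

Fix $a$ and $r<n$, and let $w_r(j)$ be the $r$th nearest neighbor of $j$.
Group the vertices of $V_a$ by the value of $w_r$, and pair off the vertices in each group, leaving at most one over.
A pair $\{j,j'\}$ gives the path $j,w_r(j),j'$, and a leftover vertex $j$ gives the path $j,w_r(j)$.
There are at least $|V_a|/2$ paths.
No arc $j\to w_r(j)$ is used twice, and no vertex is an endpoint of more than two paths.

Let $Z$ count the paths with exactly one endpoint in $T_a$.
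Each path has two distinct endpoints, at least one of them in $V_a$, so it is counted with probability at least $1/3$.
Thus $\mathbb EZ\ge|V_a|/6$.
Exchanging a member of $T_a$ for a member of $V_a\setminus T_a$ changes $Z$ by at most four.
So the martingale that reveals the members of $T_a$ one at a time has increments bounded by four.
Azuma's inequality gives $Z\ge|V_a|/12\ge m/24$, except with probability $e^{-cm}$.
Since $m/\log n\to\infty$, this holds for all $a$ and $r$ at once with probability tending to one.

For any $F$, at least $Z-2|F\triangle T_a|$ of the paths have exactly one endpoint in $F$, and each of these has an arc between $F$ and its complement.
Sum over $r\le K$.
An edge of $G_K$ corresponds to at most two arcs, so \eqref{eq:cut} follows.

\emph{Step 2: no penalty works.}
By Hoeffding's inequality we may also assume that $\sum_{i,j}A_{i,j}\ge n^2/10$ and $\langle R,\mathbf 1_{U_0}\rangle\le(nm)^{3/4}$.
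Fix $K$ and $\lambda$, let $\hat P$ be the KNN-PGFL estimate, and suppose that $\|\hat P-P_0\|_F^2\le\gamma nm$ for a small absolute constant $\gamma$.
Write $\TV_{G_K}(P)=\|DP\|_1$, where $D$ is the incidence matrix of the power graph; it has at most $2n^2K$ rows.
The optimality condition for \eqref{eq:pgfl} is
\begin{equation}
\label{eq:kkt}
2(A-\hat P)=\lambda D^\top z,\qquad\|z\|_\infty\le1,\qquad z_e=\mathrm{sign}(D\hat P)_e\ \text{ if }(D\hat P)_e\ne0 .
\end{equation}
Take the inner product of \eqref{eq:kkt} with $A$.
Since $P_0\le3/4$, we have $\langle R,A\rangle\ge\frac14\sum_{i,j}A_{i,j}$, and so
\[
\lambda n^2K\ge\langle R,A\rangle-\|\hat P-P_0\|_F\|A\|_F\ge\Big(\frac1{40}-\sqrt\gamma\Big)n^2 .
\]
Thus $\lambda K\ge1/50$ if $\gamma$ is small.

Next let $U=\{(i,j):\hat P_{i,j}>7/16\}$, so that $|U\triangle U_0|\le(16/3)^2\gamma nm\le29\gamma nm$.
Take the inner product of \eqref{eq:kkt} with $\mathbf 1_U$.
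Because $U$ is a level set of $\hat P$, we have $\langle z,D\mathbf 1_U\rangle=\|D\mathbf 1_U\|_1$.
Apply \eqref{eq:cut} to $F=\{j:(i,j)\in U\}$ for each $a$ and each $i\in V_a$.
For small $\gamma$ this gives
\[
2\langle A-\hat P,\mathbf 1_U\rangle=\lambda\|D\mathbf 1_U\|_1
\ge\frac{\lambda K}2\Big(\frac{nm}{24}-58\gamma nm\Big)\ge\frac{nm}{4800}.
\]
On the other hand $|U|\le3nm$, and so
\begin{align*}
\langle A-\hat P,\mathbf 1_U\rangle
&\le\langle R,\mathbf 1_{U_0}\rangle+|U\triangle U_0|+\|\hat P-P_0\|_F\,|U|^{1/2}\\
&\le\big(o(1)+29\gamma+\sqrt{3\gamma}\big)\,nm .
\end{align*}
The two bounds are incompatible when $\gamma$ is small enough.
Hence $\MSE(\hat P)>\gamma\delta\ge\gamma\Delta_n/2$ for all $K$ and $\lambda$.
\end{proof}

\end{document}
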